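# The Largest Gain of Cross-Learning over Separate and Consensus Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Related tasks can be estimated separately, merged into one consensus model, or coupled by keeping their parameters within a distance $\epsilon$ of a common centroid. The last option, cross-learning, was recently shown to improve strictly on the other two in an isotropic Gaussian location model when an oracle chooses $\epsilon$. This paper determines how large the improvement can be in that model. The gain is the mean squared error of the better baseline divided by that of oracle-tuned cross-learning, and we maximize it over all true parameters. For $T$ tasks in dimension $d$ with equal sample sizes, the largest gain is $T/(1+(T-1)\kappa_d)+o(1)$ as $\max\{d,T\}\to\infty$, where $\kappa_d$ is an explicit constant. It is thus asymptotically at most $2.195\ldots$, with equality in the limit of many scalar tasks. For arbitrary sample sizes, with tasks weighted equally, we find the largest gain up to absolute constants for all $d$ and $T$. If the sample sizes may differ by a factor $K$, its order is $\min\{T,\sqrt K\}$.

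## I. Introduction

When several related tasks each have little data, estimating them one by one gives high variance, and fitting one model to all of them gives high bias. Cross-learning [1], [2] lies between these options. Each task keeps its own parameter, but all parameters must belong to a ball of radius $\epsilon$ whose center is also learned. For Gaussian means, Agorio, Cerviño, Calvo-Fullana, Ribeiro and Bazerque [1, Theorem 1] state that the best radius, chosen with knowledge of the data and the truth, yields a strictly smaller mean squared error than both baselines. Their theorem does not give the size of the improvement. Since pooling divides the variance by $T$, one might hope for a gain that grows with $T$, at least for favorable configurations of the tasks.

Earlier comparisons with the two baselines do not decide this. Quadratic penalties [3] and model averaging give linear estimators, whose risks have been computed [4], [5], [6]. Shrinking linearly toward the mean gains at most a factor of two (Example 1). Cross-learning, however, is nonlinear, and it can exceed that factor.

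Other results concern the worst case over a class of parameters. Chen, Zheng, Long and Su [7] show that one of the two baselines is minimax rate optimal under bounded heterogeneity and balanced data. For a bounded scalar mean, Donoho, Liu and MacGibbon [8] show that the better of keeping and discarding the observation is within a factor $2.22$ of the minimax risk. Minimax theory has since been developed for outlier tasks [9], [10]. Such bounds say that *some* configuration is hard. Limiting the gain requires a lower bound at *every* configuration, for an estimator whose tuning sees the truth.

This paper proves such bounds, with matching examples, in the Gaussian model of [1]. First, for equal sample sizes we find the largest gain up to an error that vanishes when either $T$ or $d$ grows (Theorem 1). Its limit superior is $2.195\ldots$, about $3.4$ dB, and a deterministic radius attains this limit. Second, for arbitrary sample sizes we show that the largest gain has order $T/T_e$ for an explicit effective number of tasks $T_e$, uniformly in $d$ and $T$ (Theorem 2). Large gains therefore require unequal sample sizes, and they grow at most as the square root of the imbalance (Corollary 1).

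The proofs use a monotonicity property of projections from the study of projected gradient methods [11], [12], Stein's identity [13], and total positivity [14], [15]. Counting sign changes of a risk function is a classical device for bounded normal means [16].

## II. Multi-Task Learning

There are $T\ge2$ independent tasks. Task $t$ has $N_t$ independent samples from $\mathcal N(\theta_t^\star,\sigma^2 I_d)$, where $\theta_t^\star$ is deterministic. The *separate* estimator is the sample mean
$$\hat\theta_t=\theta_t^\star+z_t,\qquad z_t=\sigma_tZ_t,\qquad Z_t\sim\mathcal N(0,I_d).$$
We choose units so that $\frac1T\sum_t\sigma_t^2=1$. Then $\sigma_t^2=\bar N/N_t$, where $\bar N$ is the harmonic mean of the $N_t$. The *consensus* estimator is $\hat\theta_c=\frac1T\sum_t\hat\theta_t$. As in [1], the *cross-learning* estimator is
$$\{\theta_t^\dagger\},\theta_g^\dagger\in\arg\min_{\{\theta_t\},\theta_g}\sum_{t=1}^T\|\hat\theta_t-\theta_t\|^2\quad\text{subject to }\|\theta_t-\theta_g\|\le\epsilon\text{ for all }t. \tag{$\mathrm P_{\rm CL}$}$$
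The errors $\mathcal E_S$, $\mathcal E_C$ and $\mathcal E_{CL}(\epsilon)$ of the three estimators are their squared distances to $\theta_t^\star$, averaged over $t$. Symbols without a task index denote stacked vectors in $\mathbb R^{dT}$, and $C$ denotes an absolute constant that may change between occurrences.

The vector $\theta^\dagger$ is the projection of $\hat\theta$ onto the closed convex set $\mathcal C(\epsilon)$ of configurations that fit in a ball of radius $\epsilon$. Define
$$a(y)=(1-\epsilon/\|y\|)_+,\qquad W(y)=a(y)\,y,\qquad P_{g,\epsilon}(y)=y-W(y-g),$$
with $a\equiv1$ if $\epsilon=0$. Then $P_{g,\epsilon}$ is the projection onto the ball of center $g$ and radius $\epsilon$. It is 1-Lipschitz in each of $y$, $g$ and $\epsilon$, and $W$ is 1-Lipschitz. The centroid minimizes $\sum_t(\|\hat\theta_t-g\|-\epsilon)_+^2$ over $g$. It can therefore be taken in the convex hull of the $\hat\theta_t$, and
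$$\theta_t^\dagger=P_{\theta_g^\dagger,\epsilon}(\hat\theta_t),\qquad \sum_tW(\hat\theta_t-\theta_g^\dagger)=0; \tag{1}$$
see also [1, Lemmas 1 and 2].

All three estimators commute with translations, so we assume $\sum_t\theta_t^\star=0$. Write
$$H=\|\theta^\star\|^2,\qquad n=d(T-1),\qquad \bar z=\tfrac1T\textstyle\sum_tz_t,\qquad \zeta_t=z_t-\bar z,\qquad Y=\theta^\star+\zeta .$$
We have $\mathbb E[T\|\bar z\|^2]=d$ and $\mathbb E\|\zeta\|^2=n$. By (1), cross-learning preserves the mean of the estimates. Hence
$$T\,\mathbb E\mathcal E_S=d+n,\qquad T\,\mathbb E\mathcal E_C=d+H,\qquad T\mathcal E_{CL}(\epsilon)=T\|\bar z\|^2+\|e(\epsilon)\|^2, \tag{2}$$
where $e(\epsilon)=P_{\mathcal C(\epsilon)}(Y)-\theta^\star$.

### A. The Largest Gain

For given $d$, $T$ and sample sizes, define
$$G=\sup_{\theta^\star}\frac{\min\{\mathbb E\mathcal E_S,\mathbb E\mathcal E_C\}}{\mathbb E\big[\inf_{\epsilon\ge0}\mathcal E_{CL}(\epsilon)\big]},\qquad G_0=\sup_{\theta^\star}\frac{\min\{\mathbb E\mathcal E_S,\mathbb E\mathcal E_C\}}{\inf_{\epsilon\ge0}\mathbb E\,\mathcal E_{CL}(\epsilon)}.$$
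The denominator of $G$ is the oracle error considered in [1, Theorem 1]. An upper bound on $G$ thus applies to every way of selecting the radius. The quantity $G_0$ allows only deterministic radii. From (2), $1\le G_0\le G\le T$.

**Example 1.** The linear estimator $\hat\theta_c+c(\hat\theta_t-\hat\theta_c)$ has total risk $d+c^2n+(1-c)^2H$. The best deterministic $c$ gives $d+nH/(n+H)$. The gain over the better baseline is largest at $H=n$, where it equals $2T/(T+1)$.

## III. Performance Analysis

We first show that cross-learning also gains most when the two baselines tie.

**Proposition 1.** *For any sample sizes,*
$$\frac1G=\frac1d\,\inf_{\theta^\star:\,H=n}\mathbb E\Big[\inf_\epsilon\mathcal E_{CL}(\epsilon)\Big].$$
*Moreover, $1/G_0\le\mathbb E\mathcal E_{CL}(\epsilon)/d$ for every deterministic $\epsilon$ and every $\theta^\star$ with $H\ge n$.*

*Proof.* Let $\mu=\frac1n\inf_{H=n}\mathbb E\inf_\epsilon\|e(\epsilon)\|^2$. A large radius gives $e(\epsilon)=\zeta$, so $\mu\le1$. Any $\theta^\star\neq0$ is $s=\sqrt{H/n}$ times a configuration of squared norm $n$, and $\mathcal C(s\epsilon)=s\,\mathcal C(\epsilon)$. Lemma 1 in Appendix A therefore gives
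$$\mathbb E\inf_\epsilon\|e(\epsilon)\|^2\ge\mu\min\{H,n\},$$
which is trivially true for $H=0$ as well. By (2), the reciprocal of the gain at $\theta^\star$ is at least
$$\frac{d+\mu\min\{H,n\}}{d+\min\{H,n\}}\ge\frac{d+\mu n}{d+n}.$$
The right side is the infimum of that reciprocal over $H=n$. The second claim holds because the better baseline has error $d$ when $H\ge n$. ∎

In the rest of this section the sample sizes are equal, so $\sigma_t=1$. We begin with a fixed ball. For $Z\sim\mathcal N(0,I_d)$ and $\|\theta\|^2=v$, let
$$r_\epsilon(v)=\mathbb E\|P_{0,\epsilon}(\theta+Z)-\theta\|^2,\qquad \kappa_d=\frac1d\min_{\epsilon\ge0}r_\epsilon(d). \tag{3}$$
With $X=\theta+Z$, $S=\|X\|$ and $u=X/S$,
$$\partial_\epsilon r_\epsilon(v)=2\,\mathbb E\big[(\epsilon-\langle\theta,u\rangle)\mathbf 1\{S>\epsilon\}\big]. \tag{4}$$
This is nonnegative for $\epsilon\ge\sqrt v$, so the minimum in (3) is attained at some $\epsilon_d\le\sqrt d$.

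The next proposition says that no arrangement of the tasks is more favorable than placing them all at distance $\sqrt d$ from the center.

**Proposition 2.** *For all $\epsilon\ge0$ and $v_1,\dots,v_T\ge0$ with average $\bar v$,*
$$\frac1T\sum_tr_\epsilon(v_t)\ge\kappa_d\min\{d,\bar v\}.$$

*Proof.* Lemma 1 with $s=\sqrt{v/d}$ gives
$$r_\epsilon(v)\ge\kappa_d\min\{d,v\}. \tag{5}$$
The right side is concave in $v$, so averaging (5) is not enough, and we need the shape of $r_\epsilon$. Since $r_0(v)=v$, we may assume $\epsilon>0$.

The divergence of $W$ at $X$ is $(d-(d-1)\epsilon/S)\mathbf 1\{S>\epsilon\}$. Stein's identity gives $r_\epsilon(v)=\mathbb E[d+\|W(X)\|^2-2\operatorname{div}W(X)]=\mathbb E\,U(S^2)$, where
$$U(y)=\begin{cases}d,&y\le\epsilon^2,\\ (\sqrt y-\epsilon)^2+2(d-1)\epsilon/\sqrt y-d,&y>\epsilon^2.\end{cases}$$
For $b\ge0$ and $\alpha\in\mathbb R$, put $\psi(y)=U(y)-\alpha-b(y-d)$, so that $\mathbb E\psi(S^2)=r_\epsilon(v)-\alpha-bv$. The function $\psi$ is nonincreasing up to $\epsilon^2$, jumps down by $2$ there, and is convex afterwards. Thus $\{\psi<0\}$ is an interval. So $\psi$ has at most two sign changes, and if it has two, their order is $+,-,+$.

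The variable $S^2$ is noncentral chi-square with noncentrality $v$. This family is totally positive and hence variation diminishing [14, Ch. 5], [15]. That is, $v\mapsto\mathbb E\psi(S^2)$ has no more sign changes than $\psi$, and if the numbers agree, the signs occur in the same order. Consequently $r_\epsilon(v)-\alpha-bv$ never shows the pattern $-,+,-$. As $\alpha$ is arbitrary, $r_\epsilon(v)-bv$ is quasi-convex in $v$ for every $b\ge0$.

The function $r_\epsilon$ is continuous and tends to infinity, so it has a minimizer $v_0$. Taking $b=0$ shows that it is nondecreasing on $[v_0,\infty)$. Each chord over that half-line then has a slope $b\ge0$, and quasi-convexity for this $b$ puts $r_\epsilon$ below the chord. Hence $v\mapsto r_\epsilon(\max\{v,v_0\})$ is a convex minorant of $r_\epsilon$. By Jensen's inequality and (5),
$$\frac1T\sum_tr_\epsilon(v_t)\ge r_\epsilon(\max\{\bar v,v_0\})\ge\kappa_d\min\{d,\bar v\}.\qquad∎$$

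With many tasks, learning the centroid and choosing the radius in hindsight do not change this constant.

**Proposition 3.** *For equal sample sizes and all $d\ge1$, $T\ge2$,*
$$\kappa_d-C\sqrt{\frac{\log T}{T}}\le\frac1G\le\frac1{G_0}\le\kappa_d+\frac C{\sqrt T}.$$

*Proof.* Let $F(g,\epsilon)^2=\sum_t\|P_{g,\epsilon}(\hat\theta_t)-\theta_t^\star\|^2$, so that $T\mathcal E_{CL}(\epsilon)=F(\theta_g^\dagger,\epsilon)^2$. The function $F$ is $\sqrt T$-Lipschitz in $g$ and in $\epsilon$, and 1-Lipschitz in the stacked noise $Z$. A 1-Lipschitz function of $Z$ has variance at most one, and each of its tails at distance $x$ from the mean has probability at most $e^{-x^2/2}$ [17].

*Lower bound.* Let $H=n$. For fixed $g$ and $\epsilon$ we have $\sum_t\|\theta_t^\star-g\|^2\ge n$. Proposition 2 gives $\mathbb EF^2\ge\kappa_dn$, and so $\mathbb EF\ge\sqrt{\kappa_dn}-1$.

Except with probability $e^{-2dT}$, we have $\|Z\|\le3\sqrt{dT}$. In that case all $\hat\theta_t$, and hence the centroid, have norm at most $R=4\sqrt{dT}$. Also, every $\epsilon\ge R$ then returns the same estimate. It suffices to bound $F$ on $\{\|g\|\le R\}\times[0,R]$.

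Nets of mesh $\sqrt{d/T}$ for the two factors give at most $(9T)^{d+1}$ pairs, and rounding to them changes $F$ by at most $2\sqrt d$. A union bound with $x^2=2(d+2)\log(9T)$ shows that, with probability at least $1-1/T$,
$$\inf_\epsilon\sqrt{T\mathcal E_{CL}(\epsilon)}\ge\sqrt{\kappa_dn}-C\sqrt{d\log T}.$$
Square the positive part, take expectations, and apply Proposition 1.

*Upper bound.* Place $\lfloor T/2\rfloor$ tasks at each of two antipodal points of norm $\sqrt d$. If $T$ is odd, place the remaining task at the origin. Then $H\ge n$. Take $\epsilon=\epsilon_d$. Since $r_\epsilon(0)\le d$,
$$F(\theta_g^\dagger,\epsilon)\le F(0,\epsilon)+\sqrt T\|\theta_g^\dagger\|,\qquad \mathbb EF(0,\epsilon)^2\le\kappa_ddT+d. \tag{6}$$
By (1) and Lemma 2,
$$\|\theta_g^\dagger\|\sum_ta(\hat\theta_t)\le2\Big\|\sum_tW(\hat\theta_t)\Big\|.$$
The vectors $W(\hat\theta_t)$ are independent, their means sum to zero by symmetry, and each has total variance at most $d$. Thus $\mathbb E\|\sum_tW(\hat\theta_t)\|^2\le dT$.

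Next we use
$$\mathbb P(\|Z_t\|^2\ge d/4)\ge1/2, \tag{7}$$
which follows from Chernoff's bound for $d\ge3$ and is checked directly for $d\le2$. With probability at least $1/4$, the event in (7) occurs together with $\langle Z_t,\theta_t^\star\rangle\ge0$. For a nonzero task this gives $\|\hat\theta_t\|^2\ge5d/4$, and hence $a(\hat\theta_t)\ge1/10$. By Hoeffding's inequality, $\sum_ta(\hat\theta_t)\ge T/160$ except with probability $e^{-(T-1)/32}$.

On the exceptional event, use $\|\theta_g^\dagger\|\le\|\hat\theta\|$, the bound $\mathbb E\|\hat\theta\|^4\le C(dT)^2$, and the Cauchy–Schwarz inequality. Altogether $\mathbb E\|\theta_g^\dagger\|^2\le Cd/T$. Minkowski's inequality in (6) now yields $\mathbb E\mathcal E_{CL}(\epsilon)\le d(\kappa_d+C/\sqrt T)$. ∎

With few tasks the centroid cannot be treated as fixed. In high dimension a different argument applies, and it recovers the value of Example 1.

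**Proposition 4.** *For equal sample sizes and all $d\ge1$, $T\ge2$,*
$$\frac{T+1}{2T}-\frac6{\sqrt d}\le\frac1G\le\frac1{G_0}\le\frac{T+1}{2T}+\frac C{\sqrt d}.$$

*Proof.* Let $g$ be the centroid obtained from the centered data $Y$. Put $a_t=a(Y_t-g)$, $w_t=a_t(Y_t-g)$ and $A=\sum_ta_t\le T$. Then $e(\epsilon)=\zeta-w$ and $\sum_tw_t=0$.

*Lower bound.* Let $H=n$. We test the error against $h=\zeta-\theta^\star=2\zeta-Y$, which does not depend on $\epsilon$:
$$\langle e(\epsilon),h\rangle=\langle\zeta,h\rangle+\langle w,Y\rangle-2\langle w,\zeta\rangle .$$
Suppose $A>0$. The weight $a_t$ is a nondecreasing function of $\|Y_t-g\|$, so Chebyshev's sum inequality gives
$$\langle w,Y\rangle=\sum_ta_t\|Y_t-g\|^2\ge\frac AT\sum_t\|Y_t-g\|^2\ge\frac AT\|Y\|^2.$$
Let $\xi_{ts}=\langle Y_t-Y_s,\zeta_t-\zeta_s\rangle-2d$ for $t\ne s$, and $\xi_{tt}=0$. Since $g=\sum_ta_tY_t/A$ and $A^2/T\le\sum_ta_t^2\le A$,
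$$\langle w,\zeta\rangle=\frac1{2A}\sum_{t\ne s}a_ta_s(2d+\xi_{ts})\le\frac ATn+\frac12\|\xi\|_F.$$
Therefore, simultaneously for all $\epsilon$, and also when $A=0$,
$$\|e(\epsilon)\|\,\|h\|\ge\langle\zeta,h\rangle-\big|\|Y\|^2-2n\big|-\|\xi\|_F. \tag{8}$$

Here $\mathbb E\langle\zeta,h\rangle=n$ and $\mathbb E\|h\|^2=2n$. The variable $\|Y\|^2$ has mean $2n$ and variance $6n$. Also $\mathbb E\xi_{ts}^2=8d+2\|\theta_t^\star-\theta_s^\star\|^2$ for $t\neq s$, which sums to $12Tn$. Set $\gamma=\sqrt{6n}+\sqrt{12Tn}$. Taking the infimum over $\epsilon$ in (8), then expectations, and applying Cauchy–Schwarz gives
$$\mathbb E\inf_\epsilon\|e(\epsilon)\|^2\ge\frac{(n-\gamma)_+^2}{2n}\ge\frac n2-\gamma.$$
Since $\gamma/(dT)\le6/\sqrt d$, the claim follows from (2) and Proposition 1.

*Upper bound.* The claim is trivial for $d=1$. For $d\ge2$, space the tasks equally on a circle of radius $\sqrt{n/T}$ about the origin, so that $H=n$. Take $\epsilon^2=n/(2T)$ and let $\Delta_t=\|Y_t\|-2\epsilon$. The variable $\|Y_t\|^2$ has mean $4\epsilon^2$ and variance $6d(1-1/T)^2$. Hence $\mathbb E\|\Delta\|^2\le3n/d$.

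The points $\tilde Y_t=2\epsilon Y_t/\|Y_t\|$ satisfy $a(\tilde Y_t)=1/2$ and $\|\tilde Y_t-Y_t\|=|\Delta_t|$. Apply Lemma 2 to them, and use $\sum_tY_t=\sum_tW(Y_t-g)=0$:
$$\frac T4\|g\|\le\Big\|\sum_tW(\tilde Y_t)\Big\|+\Big\|\sum_tW(\tilde Y_t-g)\Big\|\le\frac32\sum_t|\Delta_t|.$$
So $\sqrt T\|g\|\le6\|\Delta\|$. Since $\|P_{0,\epsilon}(Y_t)-Y_t/2\|\le|\Delta_t|/2$, we get
$$\|e(\epsilon)\|\le\|Y/2-\theta^\star\|+7\|\Delta\|.$$
The first term has second moment $n/2$. Thus $\mathbb E\|e(\epsilon)\|^2\le n(1/2+C/\sqrt d)$, and (2) finishes the proof. ∎

The two regimes combine into the main result.

**Theorem 1.** *Consider the model of Section II with equal sample sizes. There is an absolute constant $C$ such that, for all $d\ge1$ and $T\ge2$,*
$$\left|\frac1G-\frac{1+(T-1)\kappa_d}{T}\right|\le C\min\left\{\sqrt{\frac{\log T}{T}},\ \frac1{\sqrt d}\right\},$$
*and the same holds for $G_0$. The constants satisfy $\kappa_d\ge\kappa_1=0.45554\ldots$ and $\kappa_d\to1/2$ as $d\to\infty$. In particular,*
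$$\limsup_{\max\{d,T\}\to\infty}G=\frac1{\kappa_1}=2.195\ldots,$$
*and $G_0$ tends to this value when $d=1$ and $T\to\infty$.*

*Proof.* The first bound in the minimum follows from Proposition 3, because $(1+(T-1)\kappa_d)/T$ is within $1/T$ of $\kappa_d$. Letting $T\to\infty$ in Propositions 3 and 4 shows that $|\kappa_d-1/2|\le C/\sqrt d$. Together with Proposition 4, this gives the second bound. The value and minimality of $\kappa_1$ are proved in Lemma 4 in Appendix B. ∎

The limit is reached by scalar tasks split evenly between $\pm1$, with a radius close to $0.9$, both measured in standard errors.

## IV. Cross-Learning with Unequal Sample Sizes

Cross-learning is also meant to transfer information from well-sampled tasks to poorly sampled ones. In that setting the gain can be unbounded. It is governed by the effective number of tasks
$$T_e=\sum_{t=1}^T\min\{1,\sigma_t^2\}=\sum_{t=1}^T\min\Big\{1,\frac{\bar N}{N_t}\Big\}\in[1,T].$$
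We make no attempt to optimize the constants in this section.

**Proposition 5.** *If $H=n$, then $\mathbb E\inf_\epsilon\mathcal E_{CL}(\epsilon)\ge dT_e/(1537\,T)$.*

*Proof.* Order the tasks by decreasing $\sigma_t$ and put $\tau_t=\min\{1,\sigma_t\}$, so that $\tau_1=1$. For $j\le T/2$, pair task $2j-1$ with task $2j$. Let $\nu_j$ be a fixed unit vector of which $\theta_{2j}^\star-\theta_{2j-1}^\star$ is a nonnegative multiple. Call the pair *good* if both $Z_{2j-1}$ and $Z_{2j}$ have norm at least $\sqrt d/2$ and
$$\langle Z_{2j-1},\nu_j\rangle\ge0,\qquad\langle Z_{2j},\nu_j\rangle\le0,\qquad\langle Z_{2j-1},Z_{2j}\rangle\le0.$$
The first two sign conditions have probability $1/4$. Given them, the third holds whenever the components orthogonal to $\nu_j$ have a nonpositive inner product, which has probability at least $1/2$. Lengths are independent of directions, so by (7) a pair is good with probability at least $1/32$. Let
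$$V=\frac d{24}\sum_j\tau_{2j}^2\,\mathbf 1\{\text{pair }j\text{ is good}\}\le\frac{dT}{48}.$$

We claim that $T\mathcal E_{CL}(\epsilon)\ge V$ for every $\epsilon$. If $\epsilon<\sqrt d/2$, the triangle inequality gives
$$T\mathcal E_{CL}(\epsilon)\ge(\sqrt n-\sqrt{dT}/2)^2\ge dT/24.$$
If $\epsilon\ge\sqrt d/2$, keep the ball of center $\theta_g^\dagger$ fixed. In each good pair, shorten both noise vectors to length $\lambda=\tau_{2j}\sqrt d/2\le\epsilon$. By Lemma 1 this does not increase either error. By Lemma 3 the two squared errors still sum to at least $\lambda^2/6$. This proves the claim.

The ordering gives $\sum_j\tau_{2j}^2\ge(T_e-1)/2$. Hence $T\,\mathbb E\inf_\epsilon\mathcal E_{CL}(\epsilon)\ge d(T_e-1)/1536$. The left side is also at least $d$ by (2), and the two bounds together give the result. ∎

Two clusters of tasks show that this order is attained.

**Proposition 6.** *Assign $T_+=\lceil T/2\rceil$ tasks to a point $\theta_+$ and the other $T_-=\lfloor T/2\rfloor$ tasks to a point $\theta_-$, where $\|\theta_+-\theta_-\|=2\sqrt d$. Then $H\ge n$ and $\mathbb E\mathcal E_{CL}(\sqrt{2d})\le90\,dT_e/T$.*

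*Proof.* We have $H=4dT_+T_-/T\ge n$. Let $\epsilon=\sqrt{2d}$ and $P=P_{\theta_g^\dagger,\epsilon}$. Split the error as $\theta_t^\dagger-\theta_t^\star=f_t+p_t$, where
$$f_t=P(\hat\theta_t)-P(\theta_t^\star),\qquad p_t=P(\theta_t^\star)-\theta_t^\star\in\{p_+,p_-\}.$$
Since $\|f_t\|\le\min\{\|z_t\|,2\epsilon\}$, we have $\mathbb E\|f\|^2\le8dT_e$.

If $p_+$ and $p_-$ are both nonzero, then both $\theta_\pm$ lie outside the ball, and
$$2\langle\theta_+-\theta_g^\dagger,\theta_--\theta_g^\dagger\rangle>2\epsilon^2-4d=0.$$
So $\langle p_+,p_-\rangle\ge0$ in all cases. As $T_\pm\ge T/3$,
$$\Big\|\sum_tp_t\Big\|^2\ge T_+^2\|p_+\|^2+T_-^2\|p_-\|^2\ge\frac T3\|p\|^2.$$
By (1), $\sum_tp_t=T\bar z-\sum_tf_t$. Therefore $\|p\|\le\sqrt{3T}\|\bar z\|+\sqrt3\|f\|$, and
$$\sqrt{T\,\mathbb E\mathcal E_{CL}(\epsilon)}\le(1+\sqrt3)\sqrt{8dT_e}+\sqrt{3d}\le\sqrt{90\,dT_e}.\qquad∎$$

**Theorem 2.** *In the model of Section II, for all $d\ge1$, $T\ge2$ and all sample sizes,*
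$$\frac1{90}\,\frac T{T_e}\le G_0\le G\le1537\,\frac T{T_e}.$$

*Proof.* Combine Proposition 1 with Propositions 5 and 6. ∎

The large gains do not come from a poorly weighted consensus. In Proposition 6, any estimate shared by all tasks has error at least $H/T\ge d/2$.

**Corollary 1.** *For an integer $K\ge1$, the supremum of $G$ over sample sizes with $\max_tN_t\le K\min_tN_t$ lies between two absolute constant multiples of $\min\{T,\sqrt K\}$.*

*Proof.* Let $m=\min_t\sigma_t^2$, so that $m\le1\le Km$. Then $\min\{1,\sigma_t^2\}$ is at least $m$ and at least $\sigma_t^2/(Km)$. Averaging gives $T_e/T\ge\max\{m,1/(Km)\}\ge1/\sqrt K$. Together with $T_e\geq1$, this proves the upper bound.

Conversely, give $N$ samples to each of $k=\lceil T/\sqrt K\rceil$ tasks and $KN$ samples to each of the others. Then $\bar N\le NT/k$, so $T_e\le k+T^2/(kK)\le1+2T/\sqrt K$. Theorem 2 completes the proof. ∎

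## V. Conclusions

In the Gaussian model of [1] with equal sample sizes, the strict improvement of cross-learning over the better baseline is asymptotically at most a factor $2.195\ldots$, and this constant is sharp. With unequal sample sizes, the largest gain has order $T/T_e$.

The sharp constant is asymptotic. We have not proved that $G\le1/\kappa_1$ for every finite $d$ and $T$ with equal sample sizes. For small values of both, our best bounds are $G\le T$ and Theorem 2. The results also concern only the location model with a Euclidean constraint, so they do not limit the gains that [1] reports for epidemic models and neural networks.

## Appendix

### A. Auxiliary Lemmas

The first lemma is known from [11], [12]. We include a proof because we also use it for points outside the set.

**Lemma 1.** *Let $\mathcal K$ be nonempty, closed and convex, and let $x,z$ be arbitrary. On $s>0$, the function $\ell(s)=\|P_{\mathcal K}(x+sz)-x\|$ is nondecreasing and $\ell(s)/s$ is nonincreasing. Consequently,*
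$$\|P_{s\mathcal K}(sx+z)-sx\|\ge\min\{1,s\}\,\|P_{\mathcal K}(x+z)-x\|.$$

*Proof.* Let $s<s'$, and let $e,e'$ be the corresponding error vectors. The projection inequalities are $\langle z-e/s,e'-e\rangle\le0$ and $\langle z-e'/s',e-e'\rangle\le0$. Adding them and using Cauchy–Schwarz gives
$$(\|e'\|-\|e\|)\left(\frac{\|e'\|}{s'}-\frac{\|e\|}{s}\right)\le0.$$
If $\|e'\|<\|e\|$, both factors are negative, which is impossible. So $\|e'\|\ge\|e\|$, and then $\|e'\|/s'\le\|e\|/s$. The left side of the last claim equals $s\,\ell(1/s)$, so it follows from the two monotonicity statements. ∎

**Lemma 2.** *For any $y_1,\dots,y_T,g\in\mathbb R^d$,*
$$\frac{\|g\|}2\sum_ta(y_t)\le\Big\|\sum_t\big(W(y_t)-W(y_t-g)\big)\Big\|.$$

*Proof.* For any $y,y'$, with $a=a(y)$ and $a'=a(y')$,
$$\langle ay-a'y',y-y'\rangle=\frac{a+a'}2\|y-y'\|^2+\frac{a-a'}2\big(\|y\|^2-\|y'\|^2\big)\ge\frac a2\|y-y'\|^2.$$
Take $y=y_t$ and $y'=y_t-g$, sum over $t$, and apply Cauchy–Schwarz. ∎

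**Lemma 3.** *Let $\delta=\theta_2-\theta_1$, and let $\omega_1,\omega_2$ be unit vectors with $\langle\omega_1,\delta\rangle\ge0$, $\langle\omega_2,\delta\rangle\le0$ and $\langle\omega_1,\omega_2\rangle\le0$. For any $g$ and $0<\lambda\le\epsilon$, the errors $e_i=P_{g,\epsilon}(\theta_i+\lambda\omega_i)-\theta_i$ satisfy $\|e_1\|^2+\|e_2\|^2\ge\lambda^2/6$.*

*Proof.* Put $a_i=a(\theta_i+\lambda\omega_i-g)$ and $c_i=1-a_i$, so that $e_i=c_i\lambda\omega_i-a_i(\theta_i-g)$. The case $a_1=a_2=0$ is immediate. Otherwise, eliminate the center:
$$a_2e_1-a_1e_2=a_2c_1\lambda\omega_1-a_1c_2\lambda\omega_2+a_1a_2\delta.$$
The three summands on the right have pairwise nonnegative inner products. Let $x^2=(\|e_1\|^2+\|e_2\|^2)/\lambda^2$ with $x\geq0$. Cauchy–Schwarz gives $(a_1^2+a_2^2)x^2\ge a_2^2c_1^2+a_1^2c_2^2$, so $x\ge\min\{c_1,c_2\}$. On the other hand,
$$c_i=\frac{\epsilon}{\epsilon+\|\lambda\omega_i-e_i\|}\ge\frac1{2+x}.$$
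Hence $x\ge\sqrt2-1$ and $x^2\ge1/6$. ∎

### B. The Constants $\kappa_d$

**Lemma 4.** *We have $\kappa_1=0.45554\ldots$, and $\kappa_d>\kappa_1$ for all $d\ge2$.*

*Proof.* Let $\rho=\sqrt d$ and $\theta=(\rho,0,\dots,0)$, and use the notation of (4). It suffices to consider $\epsilon\le\rho$.

*Case $d=1$.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Direct integration gives
$$r_\epsilon(1)=q(\epsilon+1)+q(\epsilon-1),\qquad q(x)=\tfrac12+(x^2-1)\Phi(-x)-x\phi(x).$$
Here $q'(x)=2x\Phi(-x)$. Moreover $q''\ge-1/2$ everywhere, and $q''\ge1$ on $(-\infty,0]$. So $\partial_\epsilon^2r_\epsilon(1)\ge1/2$ on $[0,1]$. At $\epsilon=0.9$ the value is $0.455546\ldots$ and the derivative is $0.00115\ldots$. By strong convexity, the minimum is within $2\cdot10^{-6}$ of that value.

*Case $d\ge4$.* Write $X=(X_1,X_\perp)$, and let $\beta=-1/(2\rho)$ and $\varphi(x_1)=1+\beta(x_1-\rho)$. Define
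$$h=\big(-(d-1)\varphi(X_1),\ (\beta+\rho\varphi(X_1))X_\perp\big).$$
The rotation derivative $x_j\partial_1-x_1\partial_j$ of a smooth function integrates to zero over every centered sphere. Apply this to $\varphi(x_1)x_je^{\rho x_1}$ and sum over $j\ge2$. This gives $\mathbb E[\langle X,h\rangle\mid S]=0$. Since $P_{0,\epsilon}(X)$ is $X$ times a function of $S$,
$$\mathbb E\langle P_{0,\epsilon}(X)-\theta,h\rangle=(d-1)\rho,\qquad\mathbb E\|h\|^2=(d-1)(2d-3/2).$$
Cauchy–Schwarz yields $\kappa_d\ge(2d-2)/(4d-3)\ge6/13>\kappa_1$.

*Cases $d=2,3$.* By (4),
$$r_\epsilon(d)=d-2M\epsilon+\epsilon^2-2\int_0^\epsilon D(x)\,dx,$$
where $M=\mathbb E\langle\theta,u\rangle$ and $D(x)=\mathbb E[(x-\langle\theta,u\rangle)\mathbf 1\{S\le x\}]$.

Let $\Lambda(s)=\sum_k\lambda_ks^{2k}$ be the average of $e^{s\langle\theta,\omega\rangle}$ over unit vectors $\omega$. Its coefficients satisfy $\lambda_0=1$ and $\lambda_{k+1}=\lambda_kd/((2k+2)(d+2k))$. Comparing coefficients shows that
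$$\Lambda(s)\le e^{s^2/2},\qquad s\Lambda(s)-\Lambda'(s)\le\frac{s^3}{d+2}\Lambda(s).$$
With $b_d=2^{1-d/2}e^{-d/2}/\Gamma(d/2)$, polar coordinates give
$$D(x)=b_d\int_0^xs^{d-1}e^{-s^2/2}(x\Lambda-\Lambda')\,ds\le b_d\int_0^xs^{d-1}\Big(x-s+\frac{s^3}{d+2}\Big)ds.$$
Therefore $r_\epsilon(d)\ge d-M^2+(\epsilon-M)^2-Q_d(\epsilon)$, with the increasing function
$$Q_d(\epsilon)=2b_d\left[\frac{\epsilon^{d+2}}{d(d+1)(d+2)}+\frac{\epsilon^{d+4}}{(d+2)(d+3)(d+4)}\right].$$
Termwise integration gives
$$M=\frac{d\,e^{-d/2}}{\sqrt2}\sum_{k\ge0}\frac{(d/2)^k}{k!}\,\frac{\Gamma(k+(d+1)/2)}{\Gamma(k+1+d/2)}.$$
This equals $1.0044\ldots$ for $d=2$ and $1.2365\ldots$ for $d=3$. So $d-M^2$ exceeds $0.991$ and $1.470$, respectively. Evaluating the other two terms at the ends of each interval gives the following bounds.

| $d$ | range of $\epsilon$ | $(\epsilon-M)^2\ge$ | $Q_d(\epsilon)\le$ |
|---|---|---|---|
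| 2 | $[0,1.18]$ | 0 | 0.076 |
| 2 | $[1.18,1.26]$ | 0.030 | 0.102 |
| 2 | $[1.26,1.35]$ | 0.065 | 0.139 |
| 2 | $[1.35,\sqrt2]$ | 0.119 | 0.172 |
| 3 | $[0,1.55]$ | 0 | 0.090 |
| 3 | $[1.55,\sqrt3]$ | 0.098 | 0.172 |

Hence $\kappa_2\ge0.915/2$ and $\kappa_3\ge1.38/3$. Both exceed $\kappa_1$. ∎

## References

[1] L. Agorio, J. Cerviño, M. Calvo-Fullana, A. Ribeiro, and J. A. Bazerque, "Cross-learning from scarce data via multi-task constrained optimization," arXiv:2511.13680, 2025.

[2] J. Cerviño, J. A. Bazerque, M. Calvo-Fullana, and A. Ribeiro, "Multi-task supervised learning via cross-learning," in *Proc. EUSIPCO*, 2021.

[3] T. Evgeniou and M. Pontil, "Regularized multi-task learning," in *Proc. ACM SIGKDD*, 2004.

[4] Z. Liu, S. Hu, Z. S. Wu, and V. Smith, "On privacy and personalization in cross-silo federated learning," in *Proc. NeurIPS*, 2022.

[5] F. Grimberg, M.-A. Hartley, S. P. Karimireddy, and M. Jaggi, "Optimal model averaging: Towards personalized collaborative learning," arXiv:2110.12946, 2021.

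[6] M. Solnon, "Comparison between multi-task and single-task oracle risks in kernel ridge regression," arXiv:1307.5286, 2013.

[7] S. Chen, Q. Zheng, Q. Long, and W. J. Su, "Minimax estimation for personalized federated learning: An alternative between FedAvg and local training?" *J. Mach. Learn. Res.*, vol. 24, 2023.

[8] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, 1990.

[9] Y. Duan and K. Wang, "Adaptive and robust multi-task learning," *Ann. Statist.*, vol. 51, 2023.

[10] Y. Tian, M. Li, and M. Avella Medina, "Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms," arXiv:2607.02681, 2026.

[11] E. M. Gafni and D. P. Bertsekas, "Two-metric projection methods for constrained optimization," *SIAM J. Control Optim.*, vol. 22, 1984.

[12] P. H. Calamai and J. J. Moré, "Projected gradient methods for linearly constrained problems," *Math. Program.*, vol. 39, 1987.

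[13] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[14] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[15] L. D. Brown, I. M. Johnstone, and K. B. MacGibbon, "Variation diminishing transformations: A direct approach to total positivity and its statistical applications," *J. Amer. Statist. Assoc.*, vol. 76, 1981.

[16] G. Casella and W. E. Strawderman, "Estimating a bounded normal mean," *Ann. Statist.*, vol. 9, 1981.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
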